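# An Exact O(N log N) Algorithm for Shortest Planar Networks with Simple Junctions under a Given Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $N$ distinct points in the Euclidean plane and a full Steiner topology, the graphical algorithm of Hwang and Weng constructs the shortest network exactly in $O(N^2)$ operations, provided that no vertex of this network has degree above three. The interior-point algorithm of Xue and Ye needs no such condition, but it is approximate. We ask whether the quadratic cost and the degree condition are inherent in the graphical approach. We show that $O(N\log N)$ arithmetic operations, square roots, and comparisons suffice whenever adjacent Steiner points coincide only at given points and the degrees there are bounded by a constant. This includes the case of Hwang and Weng. With no bound on those degrees, $O(N^3\log N)$ operations suffice. If Steiner points may also coincide elsewhere, the number of degeneracies can be exponential: even with all degrees at most six, moving one point along a segment can produce $2^{(N-2)/6}$ different sets of collapsed edges.

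## 1. Introduction

A shortest network joining given points in the plane may branch at additional points, called Steiner points [7]. Once its topology is fixed, placing the Steiner points is a convex problem. The difficulty is that some edges may shrink to length zero, and one does not know in advance which.

When no edge shrinks, Melzak's construction [12] finds the network by ruler and compass, and Hwang [8] showed how to carry it out in linear time. Hwang and Weng [9] allowed edges to shrink as long as all resulting degrees are at most three. Their *luminary* algorithm describes each subtree by the rays along which it can be joined to the rest of the network. It takes $O(N^2)$ operations for $N$ given points. This bound is the one quoted in later work, such as [3], and we know of no improvement.

The unrestricted problem has been treated numerically. Smith [14] proposed an iterative method. Xue and Ye [16] computed an $\epsilon$-optimal network in $O(N\sqrt N(\log(\bar c/\epsilon)+\log N))$ operations, where $\bar c$ is the diameter of the point set. The general algorithm of Dong, Lee, and Ye [6] for convex programs of small treewidth has a nearly linear dependence on $N$. The cost of these methods depends on $\epsilon$, and an $\epsilon$-optimal network does not tell us which edges vanish.

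Xue and Ye name two advantages of their algorithm over the graphical one: it is subquadratic, and it tolerates every degeneracy. We ask which of these the graphical approach must concede. It need not concede the first, since an exact algorithm with $O(N\log N)$ operations covers every instance covered by [9]. Nor do high degrees at the given points prevent an exact polynomial algorithm. The real obstruction is the coincidence of Steiner points away from the given points.

The idea of tabulating rays is taken from [9], and the multipliers that we use are those of the conic formulation in [16]. The new ingredient is a monotonicity property of the starting points of the rays. It lets binary search replace a scan of the table. The data structures are standard [4, 13, 15], and search trees with deferred updates have been used similarly for regression problems on trees [1, 11].

Section 2 states the problem, and section 3 proves the monotonicity property. Section 4 presents the algorithm, whose complexity is analyzed in section 5. Section 6 shows what fails for general degeneracies, and section 7 concludes.

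## 2. Networks and junctions

We identify the plane with $\mathbb C$ and write $\langle z,z'\rangle=\operatorname{Re}(z\overline{z'})$ and $\omega=e^{i\pi/3}$. Angles are given in degrees. An *operation* is an exact arithmetic operation, square root, or comparison on real numbers.

A *full Steiner topology* $T$ is a tree whose leaves are $N\ge3$ distinct *regular points* and whose other $N-2$ vertices, the *Steiner points*, have degree three. A *network* assigns a position $x_v$ to every vertex $v$, with the regular points fixed. Its length is the sum of its edge lengths. Edges may cross.

A *junction* is a maximal set of vertices connected by edges of length zero. Its *degree* is the number of edges leaving it. A junction contains at most one regular point, and it is *free* if it contains none.

**Definition 2.1.** Let $1\le\Delta\le\infty$. A network is *$\Delta$-simple* if

1. every free junction is a single Steiner point, and
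2. every vertex in the junction of a regular point $p$ is within $\Delta$ edges of $p$ in $T$.

A junction with $k$ Steiner points has degree $k+2$ if it is free and degree $k+1$ otherwise. Hence a network is $\Delta$-simple if its free junctions have degree three and its other junctions have degree at most $\Delta+1$. In particular, networks of maximum degree three are 2-simple.

## 3. Forces and rays

Root $T$ at a regular point $r$, and let $v_0$ be the neighbor of $r$. For $v\ne r$, let $T_v$ be the subtree rooted at $v$, and let $s_v$ be the vector from $x_v$ to the position of the parent of $v$. By convexity, a network is shortest if and only if there are *forces* $y_v$ such that

$$|y_v|\le1,\qquad \langle y_v,s_v\rangle=|s_v|,\qquad y_v=y_a+y_b, \tag{3.1}$$

where the last equation is imposed at every Steiner point $v$ with children $a,b$. Forces that certify one shortest network certify all of them, because $\sum_v\langle y_v,s_v\rangle$ does not depend on the Steiner points.

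A *state* of $v$ is a choice of positions and forces on $T_v$ that satisfies (3.1), apart from the equation involving $s_v$. Its *head* is $(x_v,y_v)$. If $|y_v|=1$, its *ray* is the open half-line $\{x_v+ty_v:t>0\}$.

A state with $|y_v|=1$ is a *fork* if $v$ is a Steiner point and both edges to its children have positive length. The three forces at $v$ are then unit vectors. Thus $y_a=\omega y_v$ and $y_b=\bar\omega y_v$ for one of the two orders $(a,b)$ of the children.

**Lemma 3.1.** *Consider two states of $v$, with heads $(x,y)$ and $(x',y')$.*

*(a) $\langle x-x',y-y'\rangle\ge0$.*

*(b) Let $z$ be on the ray of the first state, and let $z'$ be either $x'$ or a point on the ray of the second. If $y\ne y'$, then $\langle z-z',y-y'\rangle>0$.*

*(c) If $y=y'$ is a unit vector and $x\ne x'$, then $x-x'$ is parallel to $y$, and neither state is a fork.*

*Proof.* Induction from the leaves gives

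$$\langle x-x',y-y'\rangle=\sum_{w\in T_v\setminus\{v\}}\langle s_w-s'_w,\,y_w-y'_w\rangle .$$

Each term equals $(|s_w|-\langle s_w,y'_w\rangle)+(|s'_w|-\langle s'_w,y_w\rangle)$, which is nonnegative. This proves (a).

For (b), write $z=x+ty$ and $z'=x'+t'y'$. Replacing $x,x'$ by $z,z'$ increases the inner product in (a) by $(t+t')(1-\langle y,y'\rangle)>0$.

In (c), every term of the sum vanishes. The forces of the first state therefore also fit the positions of the second. So $s_w-s'_w$ is a real multiple of $y_w$ if $|y_w|=1$, and it is zero otherwise.

We claim that if $x_w\ne x'_w$, and $\delta$ is the unit vector along $x_w-x'_w$, then the forces of $w$ and of its two children belong to $\{0,\delta,-\delta\}$. We use induction from the leaves, where $x_w=x'_w$. For a child $c$ of $w$,

$$x_w-x'_w=(x_c-x'_c)+(s_c-s'_c).$$

If $x_c=x'_c$, the second summand is nonzero, so $y_c=\pm\delta$. Otherwise, by induction, either $y_c=0$ or $y_c$ is a unit vector parallel to both summands. In all cases $y_c\in\{0,\pm\delta\}$. The same holds for $y_w$, which is a sum of two such vectors and has norm at most one.

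The claim for $w=v$ shows that $y=\pm\delta$ and that the first state is not a fork. By symmetry, neither is the second. ∎

Fix $\Delta$. Call a state of $v$ *simple* if $|y_v|=1$ and its network on $T_v$ satisfies Definition 2.1. A simple state is either a fork or is *pinned* at a regular point $p\in T_v$, meaning that $v$ belongs to the junction of $p$.

Let $\Theta_v$ be the set of head forces of simple states of $v$. We call its elements *directions* and identify them with their arguments. By Lemma 3.1(c), the simple states with a given direction $y$ have finitely many head positions, all on one line parallel to $y$. Let $x_v(y)$ be the rearmost of them. Its ray contains the rays of the others, and we call it *the ray of $v$ in direction $y$*. If some simple fork has direction $y$, then $x_v(y)$ is its head position, and we call $y$ a *fork direction*.

Divide the unit circle into the six *sectors* $[60j^\circ,60(j+1)^\circ)$. Multiplication by $\omega$ permutes them.

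**Lemma 3.2.** *All simple forks of $v$ with directions in one sector have the same order of children. If $\theta<\theta'$ are two fork directions in that sector and $\mu=(\theta+\theta')/2$, then*

$$\arg\bigl(x_v(\theta')-x_v(\theta)\bigr)\in(\mu+60^\circ,\ \mu+120^\circ). \tag{3.2}$$

*Proof.* Take two such forks, with heads $(z,y)$ and $(z',y')$. In each of them, the head position lies on the rays of both children. Write $y'=me^{i\alpha}$ and $y=me^{-i\alpha}$, where $|m|=1$ and $|\alpha|<30^\circ$.

If the orders differ, the differences of the forces at the two children are $2im\sin(\alpha+60^\circ)$ and $2im\sin(\alpha-60^\circ)$. These vectors are nonzero and point in opposite directions. By Lemma 3.1(b), both have positive inner product with $z'-z$, which is impossible.

So the orders agree, and the differences are $\omega(y'-y)$ and $\bar\omega(y'-y)$. For $\theta<\theta'$, their arguments are $\mu+150^\circ$ and $\mu+30^\circ$. Both have positive inner product with $z'-z$, which is (3.2). ∎

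## 4. A graphical algorithm

### 4.1. Tables

A *run* of $v$ is a subset of $\Theta_v$, contained in one sector, of one of two kinds:

- a set of fork directions;
- an arc on which $x_v$ is a fixed regular point.

For any two directions $\theta<\theta'$ in a run, the difference $x_v(\theta')-x_v(\theta)$ is zero or satisfies (3.2).

The *table* of $v$ partitions $\Theta_v$ into runs that lie in pairwise disjoint arcs. Each run is a sorted list of disjoint arcs, called *pieces*. A piece may or may not contain its endpoints, and it may be a single direction. It carries two points $e,f$ such that

$$x_v(y)=\langle f,y\rangle\,y+\langle e,iy\rangle\,iy \tag{4.1}$$

throughout the piece. For a piece pinned at $p$, we take $e=f=p$. By (4.1), the quantity $\langle x_v(y),cy\rangle$ is a linear form in $y$ on each piece, for every fixed $c\in\mathbb C$.

### 4.2. Pinned directions

We first show how to find the ray through a given point.

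**Lemma 4.1.** *Let $\theta,\theta'$ belong to one run of $v$, and let $p$ lie on the ray in direction $\theta$. Then $\langle p-x_v(\theta'),ie^{i\theta'}\rangle$ is negative if $\theta<\theta'$ and positive if $\theta>\theta'$.*

*Proof.* Let $\theta<\theta'$. We have

$$p-x_v(\theta')=te^{i\theta}-\bigl(x_v(\theta')-x_v(\theta)\bigr),\qquad t>0.$$

The first summand has argument in $(\theta'-60^\circ,\theta')$. By (3.2), the second summand, with its minus sign, is zero or has argument in $(\theta'-150^\circ,\theta')$. Thus the sum lies strictly to the right of the direction $\theta'$. The other case is symmetric. ∎

Within one piece, the ray in direction $y$ contains $p$ exactly when $\langle p-e,iy\rangle=0$ and $\langle p-f,y\rangle>0$. This can be decided for the whole piece in $O(1)$ operations. If the piece contains no such direction, Lemma 4.1, applied to any of its directions, tells us on which side to continue. So binary search finds the ray of a run through $p$, or shows that there is none.

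Now let $p$ be a regular point outside $T_c$ and within $\Delta+1$ edges of $c$. Call a state of $c$ *compatible with $p$* if either

1. it is simple and its ray contains $p$, or
2. $c$ is a Steiner point within $\Delta$ edges of $p$, $x_c=p$, and the states of both children are compatible with $p$.

All compatible states have the same head force, which we denote by $\varphi(c,p)$. If one of them is of the first kind, this follows from Lemma 3.1(b) with $z=z'=p$. Otherwise it follows by induction.

To compute $\varphi(c,p)$, we search the runs of $c$ for a ray through $p$ and take its direction. If there is no such ray, we use

$$\varphi(c,p)=\varphi(a,p)+\varphi(b,p), \tag{4.2}$$

provided that $c$ is a Steiner point within $\Delta$ edges of $p$, the values for its children $a,b$ are defined, and their sum has norm at most one. In all remaining cases there is no compatible state, and $\varphi(c,p)$ is undefined.

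Let $p=w_0,w_1,\dots,w_k=v$ be the path from a regular point $p\in T_v$ to $v$, where $k\le\Delta$. Let $c_l$ be the child of $w_l$ that is not on this path. In a simple state of $v$ pinned at $p$, the path is located at $p$ and the states of the $c_l$ are compatible with $p$. Conversely, such data form a simple state whenever the forces along the path have norm at most one. Hence the directions pinned at $p$ are the unit vectors $y$ with

$$\Bigl|\,y-\sum_{l=j+1}^{k}\varphi(c_l,p)\Bigr|\le1\qquad(0\le j<k), \tag{4.3}$$

and there are none if some $\varphi(c_l,p)$ is undefined.

Each inequality in (4.3) defines the whole circle, the empty set, or an arc shorter than $180^\circ$. So the solution set is connected, and we call it the *pinned arc* of $p$. By Lemma 3.1(c), the pinned arcs of two different regular points share at most one direction in each sector.

### 4.3. Fork directions

Fix a sector and an order $(a,b)$ of the children of $v$. A direction $\theta$ is that of a simple fork with this order exactly when the ray of $a$ in direction $\theta+60^\circ$ and the ray of $b$ in direction $\theta-60^\circ$ both exist and meet.

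Take a run $A$ of $a$ and a run $B$ of $b$. Let $C$ be the set of $\theta$ in the sector with $\theta+60^\circ\in A$ and $\theta-60^\circ\in B$. For $\theta\in C$, put

$$g(\theta)=x_b(\theta-60^\circ)-x_a(\theta+60^\circ).$$

The two rays meet if and only if $g(\theta)$ is a positive combination of $y_a$ and $-y_b$, that is,

$$\arg g(\theta)\in(\theta+60^\circ,\ \theta+120^\circ). \tag{4.4}$$

We call such a direction *good*. The next lemma is what removes the need to examine every piece.

**Lemma 4.2.** *Let $\theta\in C$ be good, and let $\theta'\in C$ not be good. Then $\langle g(\theta'),e^{i\theta'}\rangle$ is positive if $\theta<\theta'$ and negative if $\theta>\theta'$. Consequently, the good directions are the intersection of $C$ with an arc.*

*Proof.* Put $\mu=(\theta+\theta')/2$, and suppose first that $\theta<\theta'$. By (3.2), the increment of $x_b$ is zero or has argument in $(\mu,\mu+60^\circ)$. The increment of $-x_a$ is zero or has argument in $(\mu-60^\circ,\mu)$. So $g(\theta')-g(\theta)$ is zero or has argument in $(\mu-60^\circ,\mu+60^\circ)$.

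The arguments in $(\mu-60^\circ,\theta+120^\circ)$ form a convex cone. It contains $g(\theta)$, and it contains the increment unless the increment is zero. Therefore it contains $g(\theta')$. Since $\theta'-\mu<30^\circ$,

$$\arg g(\theta')-\theta'\in(-90^\circ,120^\circ).$$

As $\theta'$ is not good, this angle belongs to $(-90^\circ,60^\circ]$, and the inner product is positive.

If $\theta>\theta'$, then $g(\theta')-g(\theta)$ is zero or has argument in $(\mu+120^\circ,\mu+240^\circ)$. The convex cone $(\theta+60^\circ,\mu+240^\circ)$ now gives

$$\arg g(\theta')-\theta'\in(60^\circ,270^\circ).$$

This angle belongs to $[120^\circ,270^\circ)$, and the inner product is negative.

It follows that a direction of $C$ between two good directions is good. ∎

The *overlay* of $A$ and $B$ is the sorted list of nonempty intersections of their pieces, rotated by $-60^\circ$ and $60^\circ$, respectively. Each intersection carries the data $(e_a,f_a,e_b,f_b)$.

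On one such piece, (4.4) consists of two strict inequalities that are linear in $y=e^{i\theta}$. Its good directions can therefore be found in $O(1)$ operations. By Lemma 4.2, one binary search finds a piece with a good direction, if there is one. Two more searches find the first and last such pieces.

The intersection $z$ of the two rays satisfies

$$\langle z,i\omega y\rangle=\langle e_a,i\omega y\rangle,\qquad \langle z,i\bar\omega y\rangle=\langle e_b,i\bar\omega y\rangle .$$

Adding and subtracting these equations shows that $z$ has the form (4.1), with

$$e=\bar\omega e_a+\omega e_b,\qquad f=\frac{i}{\sqrt3}\,(\bar\omega e_a-\omega e_b). \tag{4.5}$$

The point $e$ is Melzak's equilateral point.

### 4.4. The algorithm

**Algorithm RAYS.** Carry out Steps 1–3 at every vertex $v\ne r$, children before parents. Then carry out Step 4.

*Step 1.* If $v$ is a Steiner point, consider each sector, each order of the children, and each pair of runs. Form the overlay, keep its good part, and apply (4.5). Concatenate the results into one list of fork directions for each sector.

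*Step 2.* Compute the pinned arcs (4.3). Cut the sectors and the lists at their endpoints, treating each endpoint as a separate cell. On a cell that belongs to a pinned arc, use the rearmost regular point available. On the other cells, use the fork directions. This is the table of $v$.

*Step 3.* Compute $\varphi(v,p)$ for all regular points $p\notin T_v$ within $\Delta+1$ edges of $v$.

*Step 4.* If $\varphi(v_0,r)$ is undefined, report that no shortest network is $\Delta$-simple. Otherwise, recover a state of $v_0$ compatible with $r$ and output its network.

The concatenation in Step 1 is legitimate. Only one order occurs in a sector, by Lemma 3.2, and different pairs of runs give results in disjoint arcs. In Step 2, a direction that is both pinned and a fork direction has only one head position, by Lemma 3.1(c).

The recovery in Step 4 proceeds from the root downward. Where (4.2) was used, we place $c$ at $p$ and continue with its children. Where a direction $y$ of $v$ is required, we look it up in the table of $v$. For a fork, we place $v$ at $x_v(y)$ and pass $\omega y$ and $\bar\omega y$ to its children. For a pinned direction, we place the path in (4.3) at $p$ and recover compatible states of the $c_l$.

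By induction, all tables and all values of $\varphi$ are correct. A $\Delta$-simple network with forces satisfying (3.1) is the same thing as a state of $v_0$ compatible with $r$. We have proved the following.

**Theorem 4.3.** *If some shortest network under $T$ is $\Delta$-simple, Algorithm RAYS outputs such a network. Otherwise, it reports that there is none.*

## 5. Complexity and implementation

Let $n_v$ be the number of regular points in $T_v$. In sections 5.1 and 5.2, $\Delta$ is a fixed finite number, and implied constants may depend on it.

### 5.1. Size of the tables

Only $O(1)$ regular points are within $\Delta+1$ edges of any vertex. Step 1 produces one list per sector, and Step 2 cuts it at $O(1)$ places. Hence every table has $O(1)$ runs, however large the subtree is.

Consider the endpoints of the pieces of $v$, taken modulo $60^\circ$. Each is one of the following:

- an endpoint in the table of a child;
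- a cut made in Step 2 or a sector boundary;
- an end of one of the arcs in Lemma 4.2.

There are $O(1)$ endpoints of the last two kinds. By induction, the table of $v$ has $O(n_v)$ endpoints modulo $60^\circ$. Its pieces are disjoint, so it has $O(n_v)$ pieces.

### 5.2. Search trees

We store each run in a balanced search tree that supports splitting and joining in logarithmic time [15]. Keys are directions modulo $60^\circ$, so rotating a run requires no change to the tree. Path copying [13] preserves old versions within the same time bounds. Thus a run can be used repeatedly, and all tables remain available for Step 4.

The data of a piece form a vector in $\mathbb R^8$, padded with zeros when necessary. Each tree node carries a pending affine map of $\mathbb R^8$, which applies to its whole subtree. When a node is visited, its map is passed to copies of its children in $O(1)$ operations. An affine map such as (4.5) can then be applied to an entire list in $O(1)$ operations.

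It follows that all the work at a vertex, except for forming overlays, takes $O(\log N)$ operations. This includes the binary searches and the recovery.

To form an overlay, name the children so that $n_b\le n_a$. Let the run of $b$ have $k$ pieces and the run of $a$ have $n$ pieces. We proceed in three stages.

1. Split the run of $a$ at the $2k$ boundaries of the pieces of $b$, using the median boundary first and recursing on both sides.
2. Discard the portions lying in gaps of the run of $b$. Attach the appropriate pair $(e_b,f_b)$ to each remaining portion by one affine map.
3. Join the portions in the reverse order of the splitting.

At recursion depth $j$ there are at most $2^j$ lists, with at most $n+2k$ pieces in total. By concavity of the logarithm, this depth costs $O(2^j\log(2+(n+2k)/2^j))$ operations. Summing over $2^j=O(k)$ gives $O(k\log(2+n/k))$, as in fast merging [4]. By section 5.1, the overlays at $v$ cost

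$$O\bigl(n_b\log(2+n_a/n_b)\bigr)=O\bigl(n_b\log(n_v/n_b)\bigr).$$

Charge $\log(n_v/n_b)$ to each regular point of $T_b$. Along the path from a leaf to the root, these charges are terms of a telescoping sum and total at most $\log N$. Together with Theorem 4.3, this gives our main result.

**Theorem 5.1.** *Fix a finite $\Delta\ge1$. Given a full Steiner topology on $N$ distinct points in the plane, Algorithm RAYS uses $O(N\log N)$ operations. It computes a $\Delta$-simple shortest network exactly, or correctly reports that none exists. In particular, with $\Delta=2$ it finds a shortest network whenever one of maximum degree three exists.*

### 5.3. Arbitrary degrees at regular points

Now let $\Delta=\infty$. Each table has $O(N)$ runs. Since the runs lie in disjoint arcs, only $O(N)$ pairs of runs overlap in Step 1. Each vertex therefore adds $O(N)$ endpoints, and each table has $O(N^2)$ pieces.

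We can perform Step 1 in $O(N^2)$ operations by merging the full lists and testing every piece. Step 2 also takes $O(N^2)$ operations. Step 3 searches $O(N)$ runs for each of $O(N)$ points, at a total cost of $O(N^2\log N)$. Summing over the vertices gives the following.

**Theorem 5.2.** *Given a full Steiner topology on $N$ distinct points in the plane, $O(N^3\log N)$ operations suffice to compute a shortest network whose free junctions all have degree three, or to determine that none exists.*

## 6. Free junctions of higher degree

The remaining restriction concerns free junctions. We give two reasons why it cannot simply be dropped. The first follows easily from known results, and the second is combinatorial.

### 6.1. Degree five

There are five rational points whose Fermat point $x^*$, the minimizer of the sum of distances to them, is not constructible by ruler and compass [2]; see also [5]. The five unit vectors from these points toward $x^*$ sum to zero.

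Among three or more plane vectors of norm at most one with zero sum, some two have a sum of norm at most one. Indeed, either one vector is zero, or Carathéodory's theorem gives two that make an angle of at least $120^\circ$. Merging such a pair twice leaves three vectors. This defines a full Steiner topology, with forces certifying the network that has all three Steiner points at $x^*$.

The two unit vectors merged first are not equal, since their sum has norm at most one. They are not opposite either, since $x^*$ would then be the constructible Torricelli point of the other three points. So their common Steiner point lies on two distinct lines through $x^*$ in every shortest network.

**Proposition 6.1.** *There is a full Steiner topology on five rational points for which a shortest network has a free junction of degree five, and no shortest network is constructible by ruler and compass.*

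### 6.2. Exponentially many degeneracies

The second computational example of Xue and Ye [16] has two coinciding Steiner points. We chain such coincidences together, using geometrically decreasing influences in the spirit of Klee and Minty [10].

Let $d_j=1$ for even $j$ and $d_j=(4+3i)/5$ for odd $j$. Put

$$o_j=10(d_0+\dots+d_{j-1}),\qquad [\alpha,\beta]_j=o_j+\alpha d_j+\beta d_{j-1}.$$

Fix $k\ge1$, $\xi_0\in[-1,1]$, and $h_1,\dots,h_k\in[0,1]$. Define

$$\xi_j=|\xi_{j-1}|-h_j\in[-1,1].$$

For a large number $R$, the regular points are

$$p_0=\xi_0d_1,\qquad p_j=[-8^jR,-2]_j\ \ (1\le j\le k),\qquad q_j=[R^2,0]_j\ \ (0\le j\le k),$$

together with the endpoints of the *bars*

$$E_j=\{[\tau,-\tau-h_j]_j:|\tau|\le2\},\qquad F_j=\{[\tau+h_j,\tau]_j:|\tau|\le2\}\qquad(1\le j\le k).$$

These are $N=6k+2$ distinct points, and only $p_0$ depends on $\xi_0$.

The topology has a *spine* $p_0,u_1,z_1,v_1,\dots,u_k,z_k,v_k,q_k$. Each inner spine vertex has a *branch*, consisting of three edges that join it, through one more Steiner point, to two regular points. These are the ends of $E_j$ for $u_j$, the ends of $F_j$ for $v_j$, and $q_{j-1},p_j$ for $z_j$.

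If the two regular points subtend more than $120^\circ$ at the spine vertex, a shortest network places the branch's Steiner point at that vertex. We then say that the branch is *collapsed*.

**Lemma 6.2.** *As $R\to\infty$, the spine vertices of the shortest networks converge to*

$$u_j=[\xi_{j-1},-\xi_{j-1}-h_j]_j,\qquad z_j=[\xi_{j-1},\xi_j]_j,\qquad v_j=[\xi_j+h_j,\xi_j]_j. \tag{6.1}$$

*Proof.* Assign the direction $d_{j-1}$ to the spine edges entering $u_j$ and $z_j$. Assign $d_j$ to the edge entering $v_j$, and $d_k$ to the last edge. Up to an additive constant, the length of a network is the sum of the following terms, because their linear parts telescope:

1. $|s|-\langle d,s\rangle$ for each spine edge $s$ with assigned direction $d$;
2. for each bar, the length of its branch minus the length of the bar;
3. for each $j$, the length of the branch at $z_j$ minus $\langle d_{j-1},q_{j-1}-z_j\rangle+\langle d_j,z_j-p_j\rangle$.

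All these terms are nonnegative. For the third kind, this uses $|d_j-d_{j-1}|\le1$. If $z_j=[\alpha,\beta]_j$ stays bounded and its branch is collapsed, the term of the third kind equals

$$\frac{9}{50R}\,8^{-j}(\beta+2)^2+O(R^{-2}). \tag{6.2}$$

Consider the network (6.1) with all branches collapsed. Its terms of the first two kinds vanish, except for $O(R^{-2})$ from the last edge. Its total is therefore $O(1/R)$, and so every term tends to zero for shortest networks.

It follows that $u_j$ and $v_j$ approach their bars. The points $z_j$ stay bounded as well. Otherwise $z_j-u_j$ and $v_j-z_j$ would have opposite limiting directions, whereas their terms force the directions $d_{j-1}$ and $d_j$.

Pass to a convergent subsequence. In the limit, every bounded spine edge is a nonnegative multiple of its assigned direction. The limit thus has the form (6.1), with numbers $\zeta_j$ in place of $\xi_j$ and with $\zeta_0=\xi_0$. Nonnegativity on the edges $u_jz_j$ and $z_jv_j$ gives

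$$\gamma_j:=\zeta_j-|\zeta_{j-1}|+h_j\ge0 .$$

The angle $q_{j-1}z_jp_j$ tends to $\arccos(-4/5)>120^\circ$, so the branch at $z_j$ is eventually collapsed. Comparing with the network (6.1) and using (6.2), we obtain

$$\sum_j8^{-j}(\zeta_j+2)^2\le\sum_j8^{-j}(\xi_j+2)^2 .$$

The two recurrences give $|\zeta_j-\xi_j|\le\sum_{l\le j}\gamma_l$ and hence $\zeta_j-\xi_j\ge\gamma_j-\sum_{l<j}\gamma_l$. By convexity of the square and $1\le\xi_j+2\le3$,

$$0\ge\sum_j8^{-j}(\xi_j+2)(\zeta_j-\xi_j)\ge\Bigl(1-\frac37\Bigr)\sum_j8^{-j}\gamma_j .$$

Thus every $\gamma_j$ is zero, and $\zeta_j=\xi_j$ for all $j$. ∎

Now take $h_j=2^{-j}$, and let $\xi_0$ range over the $2^k$ odd multiples of $2^{-k}$ in $[-1,1]$. Then $\xi_0,\dots,\xi_{k-1}$ are nonzero and $\xi_k=0$. The signs of $\xi_0,\dots,\xi_{k-1}$ determine $\xi_0$, by running the recurrence backward.

By Lemma 6.2, the lengths of $u_jz_j$ and $z_jv_j$ tend to $|\xi_{j-1}|+\xi_{j-1}$ and $|\xi_{j-1}|-\xi_{j-1}$. Exactly one of these limits is positive. We show that the other edge has length exactly zero for large $R$.

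Suppose that both edges have positive length for arbitrarily large $R$. The vertex $u_j$ tends to an interior point of $E_j$, so its branch is eventually collapsed. The four unit vectors along the edges leaving this junction sum to zero, and hence form two opposite pairs. The incoming spine edge is not parallel to the bar in the limit. Therefore both the spine and the bar pass straight through $u_j$. The same argument applies at $v_j$, using the outgoing spine edge.

Increase $h_j$ by $1/2$. This translates $E_j$ by $-d_{j-1}/2$ and $F_j$ by $d_j/2$. Slide $u_j$ backward and $v_j$ forward along the spine to the new crossing points, keeping their branches collapsed. For large $R$ there is room to do so, since the adjacent spine edges have limiting length at least six.

Every edge of positive length keeps its direction, and every edge of length zero stays of length zero. The same forces therefore certify a shortest network for the new instance, in which $z_j$ has not moved. But by Lemma 6.2, the limits of $z_j$ in the two instances differ, because $\xi_j$ has decreased by $1/2$. This is a contradiction.

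So for one sufficiently large $R$, the set of zero-length edges determines all the signs, and hence $\xi_0$. Moreover, a free junction contains at most two spine vertices and the Steiner points of their branches. No Steiner point is in the junction of a regular point. We have proved the following.

**Theorem 6.3.** *For every $k\ge1$ there are a full Steiner topology with $N=6k+2$ regular points, fixed positions for $N-1$ of them, and $2^k$ collinear positions for the remaining one, with the following properties. Shortest networks for different positions have different sets of zero-length edges. All their junctions have degree at most six.*

With the moving point as the root, a table having one entry for each degeneracy would need $2^{(N-2)/6}$ entries on these instances. Theorem 6.3 thus limits methods that tabulate degeneracies. It is not a lower bound for every algorithm.

## 7. Conclusions

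We have reduced the cost of the exact construction in the planar case of Hwang and Weng from $O(N^2)$ to $O(N\log N)$ operations. The same bound holds for any fixed limit on the degrees at regular points, and a polynomial bound holds with no such limit, provided that free junctions have degree three. Free junctions of degree five can defeat ruler and compass, and those of degree at most six can create exponentially many degeneracies. Our bounds count exact real operations, and we have not studied rounding errors or implemented the algorithm.

Two questions remain. A free junction of degree four, as in the second example of [16], is a crossing of two straight lines, and our algorithm does not handle it. We do not know whether shortest networks with such crossings can be found exactly in nearly linear time. We also do not know whether the factor $\log N$ in Theorem 5.1 can be removed.
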